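# Strong order $1+\alpha$ for ODE approximations of the underdamped Langevin diffusion with $C^\alpha$ forces, $\frac12<\alpha\le\frac52$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the Brownian motion in the underdamped Langevin equation by a suitable piecewise linear path gives an ODE. Foster showed that this ODE has strong order three when the force and its first two derivatives are bounded and Lipschitz. We prove that the exactly solved ODE has strong order $1+\alpha$ for forces in the global Hölder class $C^\alpha$, where $\frac12<\alpha\le\frac52$ and the force is bounded if $\alpha<1$. Foster's three-piece path suffices for $\alpha\le2$, and an explicit five-piece path covers the whole range. In the worst case over the class, no method based on non-adaptive linear functionals of the Brownian motion has a higher order. For $\alpha\ge1$, strongly convex potentials and sufficiently large friction, the error from a stationary start is $O(d^{\alpha/2}h^{1+\alpha})$ uniformly in time.

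## 1. Introduction

Consider a particle with position $Q$ and velocity $P$ in $\mathbb R^d$ that obeys

$$dQ_t=P_t\,dt,\qquad dP_t=f(Q_t)\,dt-\nu P_t\,dt+\sigma\,dW_t. \tag{1}$$

Here $W$ is a standard Brownian motion, $\nu>0$ is the friction, and $\sigma=\sqrt{2\nu/\beta}$ for an inverse temperature $\beta>0$. When $f=-\nabla U$ for a confining potential $U$, the process $X=(Q,P)$ has a stationary law $\pi$ with density proportional to $\exp(-\beta(U(q)+\frac12|p|^2))$.

Following Foster [1], we fix a grid $t_n=nh$ with $h=T/N\le1$ and build a piecewise linear path $\widehat W$ from a few Gaussian integrals of $W$ per step. The approximation $\widehat X=(\widehat Q,\widehat P)$ solves the ODE

$$d\widehat Q_t=\widehat P_t\,dt,\qquad d\widehat P_t=f(\widehat Q_t)\,dt-\nu\widehat P_t\,dt+\sigma\,d\widehat W_t. \tag{2}$$

The main theorem of [1] uses a three-piece path derived from the polynomial expansion in [2]. It gives an $L^2$ error of $O(h^3)$ when $f$, $\nabla f$ and $\nabla^2f$ are bounded and Lipschitz. We determine how the order depends on the smoothness of $f$.

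Write $\alpha=l+\theta$ with $l\ge0$ an integer and $\theta\in(0,1]$. We say that $f\in\mathcal C^\alpha(L)$ if, in operator norms,

$$|\nabla^lf(x)-\nabla^lf(y)|\le L|x-y|^\theta,\qquad |\nabla^jf|\le L\quad(1\le j\le l),$$

and, when $\alpha<1$, also $|f|\le L$. For $f=-\nabla U$, the case $\alpha=1$ is a Lipschitz gradient, and $\alpha=2$ adds a Lipschitz Hessian.

**Theorem 1 (Strong order $1+\alpha$).** *Let $\frac12<\alpha\le\frac52$ and $f\in\mathcal C^\alpha(L)$, and let $X_0=\widehat X_0$ be deterministic. If $\alpha\le2$, let $\widehat W$ be any path from Definition 2, for example the path of [1]. If $\alpha>2$, let it be a balanced path of degree three, for example that of Theorem 3. Then*

$$\Big\|\max_{n\le N}|X_{t_n}-\widehat X_{t_n}|\Big\|_{L^2(\mathbb P)}\le Ch^{1+\alpha},$$

*where $C$ depends only on $\alpha,L,\nu,\sigma,T,d,X_0$ and the choice of path.*

*When $\alpha<1$, the bound holds for every weak solution $(X,W,(\mathcal F_t))$ of (1) and every solution of (2) whose restriction to $[0,t_n]$ is $\mathcal F_{t_n}$-measurable for each $n$.*

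For $\alpha<1$, such solutions exist by Girsanov's theorem and by Peano's theorem with a measurable selection in each step.

Theorem 14 gives a matching worst-case lower bound for all methods that use non-adaptive linear functionals of $W$. In this sense, $\alpha=2$ is exactly the smoothness needed for order three. Theorem 8 makes the upper bound uniform in time and explicit in $d$ when $\alpha\ge1$, $U$ is strongly convex and $\nu^2>L$.

The closest later work is the shifted ODE method of Foster, Lyons and Oberhauser [3], which is also analysed with the ODE solved exactly. The table compares the orders. It also compares the number of ODE steps needed to reach a 2-Wasserstein error $\varepsilon$ in the strongly convex setting, up to logarithms and with the other parameters fixed.

| Force | Order in [3] | Order here | Steps in [3] | Steps here |
|---|---|---|---|---|
| $\frac12<\alpha<1$ | not covered | $1+\alpha$ | not covered | not covered |
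| $\alpha=1$ | $3/2$ | $2$ | $d^{1/3}\varepsilon^{-2/3}$ | $d^{1/4}\varepsilon^{-1/2}$ |
| $\alpha=2$ | $5/2$ | $3$ | $d^{2/5}\varepsilon^{-2/5}$ | $d^{1/3}\varepsilon^{-1/3}$ |
| $\alpha=3$ in [3], $\alpha=\frac52$ here | $3$ | $7/2$ | $d^{1/2}\varepsilon^{-1/3}$ | $d^{5/14}\varepsilon^{-2/7}$ |

Among fully discrete schemes, QUICSORT [4] has proved orders $1,2,3$ for $\alpha=1,2,3$. A third order scheme that uses derivatives of $f$ appears in [5].

Below Lipschitz regularity, strong well-posedness of (1) for $\alpha>\frac23$ goes back to [6]. The recent preprint [7] reaches the exponent $\frac12$ by averaging along the position process, and we make no claim of novelty for well-posedness. Hao, Lê and Ling [8] prove strong rates below one for a tamed Euler scheme. They allow velocity-dependent drifts and require regularity $\frac23$ in position. For non-degenerate additive noise and $\alpha<1$, the analogous sharp rate is essentially $(1+\alpha)/2$ [9, 10].

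Like the main theorem of [1], our results concern the exact solution of (2). They count Brownian integrals and ODE steps, and do not count evaluations of $f$. They therefore do not conflict with the $N^{-3/2}$ lower bound for $N$ gradient queries in [11], and they are not comparable with gradient complexities of samplers such as [12].

The proof has three steps.

1. We reduce the error to a time integral of $f(Q_t)-f(Q_t-Z_t)$, where $Z_t=O(h^{3/2})$ is the displacement caused by $W-\widehat W$ within the current step.
2. We estimate the bias of each step by conditioning on a much earlier time, so that the intervening noise smooths $f$.
3. For $\alpha<1$, we gain half a derivative because the particle crosses the oscillations of $f$ at a random speed.

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|_\infty$ for the supremum of a function, and $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_{t_n}]$. The heat semigroup is $S_vg(x)=\mathbb E\,g(x+\sqrt v\,G)$ with $G\sim N(0,I_d)$. Constants $c,C>0$ never depend on $h$. In Sections 2–4 they depend on $T$ only through an upper bound for it.

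## 2. Piecewise linear paths for Brownian motion

Let $\ell_0,\ell_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$.

**Definition 2 (Paths of degree $m$).** Let $m\in\{2,3\}$. Let $\phi_0\equiv1,\phi_1,\dots,\phi_m$ be step functions on $[0,1]$ with $\int_0^1\phi_i\ell_j=\delta_{ij}$ for $0\le i,j\le m$. For a continuous path $w$, define $\widehat w$ by $\widehat w_0=w_0$ and

$$\widehat w'_{t_n+hu}=\frac1h\sum_{i=0}^m\phi_i(u)\int_{t_n}^{t_{n+1}}\ell_i\Big(\frac{t-t_n}h\Big)\,dw_t,\qquad 0<u<1,$$

with the integrals defined by parts. We call $\widehat W$ a *path of degree $m$*. We call it *balanced* if the functions $\Phi_i(u)=\int_0^u(u-v)\phi_i(v)\,dv$ satisfy

$$\sum_{i=0}^m\int_0^1\Phi_i(u)^2\,du=\frac1{12}. \tag{3}$$

By construction, every polynomial of degree at most $m$ integrates to zero against $d(w-\widehat w)$ over each step. In particular, $\widehat w=w$ on the grid. On a step $I$, the linear map $w\mapsto w-\widehat w$ is bounded in the supremum norm and annihilates affine functions. Hence

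$$\sup_I|w-\widehat w|\le C\inf_{y\text{ affine}}\ \sup_I|w-y|. \tag{4}$$

A nonzero step function with three pieces changes sign at most twice, so it is not orthogonal to all quadratics. Every partition of $[0,1]$ into three intervals therefore determines a unique path of degree two. The break points $\frac12(1\pm1/\sqrt5)$ give the path of [1].

Condition (3) says that $\int_0^h|\int_0^s\widehat W_u\,du|^2ds$ has the same mean as its Brownian counterpart. Designing paths to match expected iterated integrals is an idea used in [13].

**Theorem 3 (A balanced path with five pieces).** *List step functions by their values on the five equal subintervals of $[0,1]$. Let $\tau\approx-0.12244$ be the negative root of $26600\tau^2-14000\tau-2113=0$. Then $\phi_0\equiv1$ and*

$$\phi_1=\frac{25}{48\sqrt3}(-5,-2,0,2,5),\qquad \phi_3=\frac{125}{48\sqrt7}(-1,2,0,-2,1),$$

$$\phi_2=\frac{125}{36\sqrt5}\big[(1,-1,0,-1,1)+\tau(1,-4,6,-4,1)\big]$$

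*define a balanced path of degree three.*

**Proof.** The integrals of $\ell_1,\ell_2,\ell_3$ over the five subintervals are

$$\tfrac{2\sqrt3}{25}(-2,-1,0,1,2),\qquad \tfrac{6\sqrt5}{125}(2,-1,-2,-1,2),\qquad \tfrac{2\sqrt7}{125}(-2,5,0,-5,2).$$

The entries of $\phi_1,\phi_2,\phi_3$ sum to zero, so taking scalar products gives $\int\phi_i\ell_j=\delta_{ij}$. Integrating the squares of the piecewise quadratics $\Phi_0,\dots,\Phi_3$ gives

$$\frac1{20},\qquad\frac{64169}{2073600},\qquad\frac{304-100\tau+190\tau^2}{155520},\qquad\frac{65}{193536}.$$

These sum to $\frac1{12}$ exactly when $190\tau^2-100\tau=\frac{2113}{140}$. $\square$

**Lemma 4 (Integrals over one step).** *For a smooth deterministic scalar function $\varphi$, $p\ge2$ and $t\in[t_n,t_{n+1}]$,*

$$\Big\|\int_{t_n}^t\varphi\,dW\Big\|_p+\Big\|\int_{t_n}^t\varphi\,d\widehat W\Big\|_p\le C_p\sqrt{dh}\,\|\varphi\|_\infty,$$

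$$\Big\|\int_{t_n}^{t_{n+1}}\varphi\,d(W-\widehat W)\Big\|_p\le C_p\sqrt d\,h^{m+3/2}\|\varphi^{(m+1)}\|_\infty,$$

*where the suprema are over the interval of integration and $C_p$ does not depend on $d$.*

**Proof.** The Legendre integrals of $W$ over a step are independent $N(0,hI_d)$ vectors, which gives the first bound. For the second, subtract from $\varphi$ its Taylor polynomial of degree $m$ and apply the first. $\square$

Set $k(t)=(1-e^{-\nu t})/\nu$, so that $e^{-\nu T}\le k'\le1$ on $[0,T]$. Variation of constants gives

$$Q_t=Q_r+k(t-r)P_r+\int_r^tk(t-u)\big(f(Q_u)\,du+\sigma\,dW_u\big),\qquad r\le t, \tag{5}$$

and likewise for $\widehat Q$. Define

$$Z_t=\sigma\int_{t_n}^tk(t-u)\,d(W-\widehat W)_u,\qquad t\in[t_n,t_{n+1}). \tag{6}$$

This centred Gaussian vector depends only on the increments of $W$ in $[t_n,t_{n+1}]$. By Lemma 4, $\|Z_t\|_p\le C_p\sqrt d\,h^{3/2}$.

## 3. ODE approximation of the diffusion for $1\le\alpha\le\frac52$

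In this section the path is as in Theorem 1 and constants do not depend on $d$. We write $O(x)$ for a random variable whose $L^2$ norm is at most $Cx$.

The first lemma is an instance of the mixingale decomposition of McLeish [14]. Conditioning far in the past to smooth an irregular drift is also central to [9].

**Lemma 5 (Summing local errors).** *Let $\eta_n$ be $\mathcal F_{t_{n+1}}$-measurable and let $J=\lfloor h^{-1/3}\rfloor$. Suppose that $\|\mathbb E_{n-j}\eta_n\|_2\le\delta(j+2)^{-3/2}$ for $-1\le j\le n\wedge J$. Then*

$$\Big\|\max_{n\le N}\Big|\sum_{i<n}\eta_i\Big|\Big\|_2\le C\delta h^{-1/2}.$$

**Proof.** Write

$$\eta_n=\sum_{j=0}^{n\wedge J}(\mathbb E_{n-j+1}-\mathbb E_{n-j})\eta_n+\mathbb E_{n-(n\wedge J)}\eta_n.$$

For fixed $j$, the summands are martingale differences in $n$ with $L^2$ norm at most $\delta(j+1)^{-3/2}$. By Doob's inequality they contribute at most $2\sqrt N\delta(j+1)^{-3/2}$, which is summable in $j$. The last terms contribute at most $\delta\sum_n((n\wedge J)+2)^{-3/2}\le C\delta(1+Nh^{1/2})$. $\square$

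**Proposition 6 (Accumulated force error).** *Let $1\le\alpha\le\frac52$. Let $X$ solve (1) with an $L$-Lipschitz force $f$, and let $g\in\mathcal C^\alpha(L)$. Let $K\ge\sqrt d$, and if $\alpha>1$ assume also that*

$$\|P_t\|_4\le K,\qquad\|f(Q_t)\|_4\le K\qquad(t\le T). \tag{7}$$

*Let $a(s)$ be one of $1$, $k(h-s)$ and $k'(h-s)$, and set*

$$\eta_n=\int_0^ha(s)\big[g(Q_{t_n+s})-g(Q_{t_n+s}-Z_{t_n+s})\big]\,ds.$$

*Then $\|\max_{n\le N}|\sum_{i<n}\eta_i|\|_2\le CK^\alpha h^{1+\alpha}$.*

**Proof.** We verify Lemma 5 with $\delta=CK^\alpha h^{3/2+\alpha}$. Write $t=t_n+s$ and $\Gamma_t=g(Q_t)-g(Q_t-Z_t)$.

*Step 1: the size of $\eta_n$.* By Fubini's theorem, $\int_0^hs^ia(s)Z_t\,ds$ is an integral against $\sigma\,d(W-\widehat W)$ with kernel $u\mapsto\int_u^hs^ia(s)k(s-u)\,ds$. The first four derivatives of this kernel are bounded uniformly in $h$. Lemma 4 gives

$$\int_0^hs^ia(s)Z_t\,ds=O(\sqrt d\,h^{m+3/2}),\qquad i=0,1. \tag{8}$$

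If $\alpha=1$, then $|\Gamma_t|\le L|Z_t|$, so $\eta_n=O(Kh^{5/2})$.

If $1<\alpha\le2$, then

$$|\Gamma_t-\nabla g(Q_{t_n})Z_t|\le L\big(|Q_t-Q_{t_n}|+|Z_t|\big)^{\alpha-1}|Z_t|.$$

Since $\|Q_t-Q_{t_n}\|_4\le Kh$, the right side is $O(K^\alpha h^{1/2+\alpha})$.

If $2<\alpha\le\frac52$, then (1) and (7) give $\|Q_t-Q_{t_n}-sP_{t_n}\|_4\le CKh^{3/2}$. Therefore

$$\begin{aligned}\Gamma_t&=\nabla g(Q_{t_n}+sP_{t_n})Z_t+O(K^2h^3)\\&=\nabla g(Q_{t_n})Z_t+s\nabla^2g(Q_{t_n})(P_{t_n},Z_t)+O(K^\alpha h^{1/2+\alpha}).\end{aligned}$$

In the last two cases we integrate against $a$ and use (8), the independence of $Z_t$ from $\mathcal F_{t_n}$, and $\alpha\le m$. In all cases $\|\eta_n\|_2\le CK^\alpha h^{3/2+\alpha}$. This covers $j=-1$ and $j=0$.

*Step 2: the conditional mean.* From now on, $1\le j\le n\wedge J$. Then $h^{1/2}\le j^{-3/2}$, so any contribution of size $O(K^\alpha h^{2+\alpha})$ to $\mathbb E_{n-j}\eta_n$ is acceptable.

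Let $\mu^r_t$ be the position at time $t$ for the noiseless equation started from $X_r$ at time $r$. By (5) and Gronwall's lemma, $Q_t-\mu_t^r=O(\sqrt d\,(t-r)^{3/2})$. Substituting this into (5) gives

$$Q_t=\mu_t^r+\sigma\int_r^tk(t-u)\,dW_u+O\big(\sqrt d\,(t-r)^{7/2}\big). \tag{9}$$

Let $v(s)I_d$ and $\widehat v(s)I_d$ be the covariances of $\sigma\int_0^sk(s-u)\,dW_u$ and $\sigma\int_0^sk(s-u)\,d\widehat W_u$. Both $v$ and $\widehat v$ are at most $Ch^3$. As $g$ is Lipschitz, (9) with $r=t_n$ yields

$$\mathbb E_n\eta_n=\int_0^ha(s)\,g_s(\mu_t^{t_n})\,ds+O(\sqrt d\,h^{9/2}),\qquad g_s:=S_{v(s)}g-S_{\widehat v(s)}g. \tag{10}$$

The remainder is acceptable because $\alpha\le\frac52$.

*Step 3: the case $\alpha\le2$.* Gaussian integration by parts gives

$$\Delta S_wg(x)=w^{-1/2}\,\mathbb E[\nabla g(x+\sqrt w\,G)G].$$

When $\alpha>1$, we may subtract $\nabla g(x)$ inside the expectation. For all $\alpha\in[1,2]$ we obtain the first of the bounds

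$$\|\Delta S_wg\|_\infty\le Ld^{\alpha/2}w^{(\alpha-2)/2},\qquad \operatorname{Lip}(g_s)\le C(dh^3)^{(\alpha-1)/2}.$$

The second follows from $\nabla g_s(x)=\mathbb E[\nabla g(x+\sqrt v\,G)-\nabla g(x+\sqrt{\widehat v}\,G)]$.

Take $r=t_{n-j}$. Comparing (9) at the starting times $r$ and $t_n$, we find

$$\mu_t^{t_n}=\mu_t^r+\sigma\int_r^{t_n}k(t-u)\,dW_u+O\big(\sqrt d\,(jh)^{7/2}\big).$$

The Gaussian term is independent of $\mathcal F_r$ and has covariance $wI_d$ with $w\ge c(jh)^3$. Also $S_wg_s=\frac12\int_{\widehat v(s)}^{v(s)}\Delta S_{w+u}g\,du$. Hence

$$\|\mathbb E_{n-j}\,g_s(\mu_t^{t_n})\|_2\le CK^\alpha\Big[h^3(jh)^{3(\alpha-2)/2}+h^{3(\alpha-1)/2}(jh)^{7/2}\Big].$$

The first term in brackets equals $h^{1/2+\alpha}j^{-3/2}(j^3h)^{(\alpha-1)/2}$, which is at most $h^{1/2+\alpha}j^{-3/2}$. The second is at most $h^{\alpha-1}h^{7/3}\le h^{1+\alpha}$. Integrating over $s$ gives the required estimate.

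*Step 4: the case $\alpha>2$.* Taylor's theorem gives

$$|S_vg-g-\tfrac v2\Delta g|\le C(dv)^{\alpha/2}.$$

We also have $|\Delta g|\le Ld$ and $|\Delta g(x)-\Delta g(y)|\le Ld|x-y|^{\alpha-2}$. By (9), $\mu_t^{t_n}-Q_{t_n}=O(Kh)$. Since $3\alpha/2\ge1+\alpha$, (10) becomes

$$\mathbb E_n\eta_n=\tfrac12\Delta g(Q_{t_n})\int_0^ha(s)\big(v(s)-\widehat v(s)\big)\,ds+O(K^\alpha h^{2+\alpha}).$$

Replace $a(s)$ by $a(0)$, and replace $k(u)$ by $u$ in the definitions of $v$ and $\widehat v$. This changes the integral by at most $Ch^5$, and the resulting integral vanishes by (3). Thus $\mathbb E_n\eta_n=O(K^\alpha h^{2+\alpha})$, which is acceptable. $\square$

**Theorem 7 (Finite-time error).** *Let $1\le\alpha\le\frac52$ and $f\in\mathcal C^\alpha(L)$. Let $\widehat X_0=X_0$ be $\mathcal F_0$-measurable, and let $K$ be as in Proposition 6. Then*

$$\Big\|\max_{n\le N}|X_{t_n}-\widehat X_{t_n}|\Big\|_2\le CK^\alpha h^{1+\alpha}.$$

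**Proof.** On the $n$th step, let $\widetilde X$ solve (2) from $X_{t_n}$, and put $\epsilon_n=X_{t_{n+1}}-\widetilde X_{t_{n+1}}$. By (5),

$$Q_t-\widetilde Q_t=Z_t+\int_{t_n}^tk(t-u)\big[f(Q_u)-f(\widetilde Q_u)\big]\,du.$$

Gronwall's lemma and one substitution give $\widetilde Q_t=Q_t-Z_t+O(\sqrt d\,h^{7/2})$. With $\mathbf k=(k,k')$, it follows that

$$\begin{aligned}\epsilon_n={}&\sigma\int_{t_n}^{t_{n+1}}\mathbf k(t_{n+1}-t)\otimes d(W-\widehat W)_t\\&+\int_{t_n}^{t_{n+1}}\mathbf k(t_{n+1}-t)\otimes\big[f(Q_t)-f(Q_t-Z_t)\big]\,dt+O(\sqrt d\,h^{9/2}).\end{aligned}$$

The first terms are independent and centred. By Lemma 4 and Doob's inequality, their maximal partial sum is $O(\sqrt d\,h^{m+1})$. Proposition 6 with $g=f$ controls the second terms, and the remainders sum to $O(\sqrt d\,h^{7/2})$. So $\max_n|\sum_{i<n}\epsilon_i|=O(K^\alpha h^{1+\alpha})$.

The one-step flow of (2) differs from the identity by a map with Lipschitz constant at most $Ch$. Therefore $e_n=X_{t_n}-\widehat X_{t_n}$ satisfies

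$$|e_n|\le\Big|\sum_{i<n}\epsilon_i\Big|+Ch\sum_{i<n}|e_i|.$$

The discrete Gronwall lemma completes the proof. $\square$

For a deterministic initial value, standard moment bounds give (7). This proves Theorem 1 for $\alpha\ge1$.

**Theorem 8 (Error uniformly in time).** *Let $1\le\alpha\le\frac52$ and $f=-\nabla U\in\mathcal C^\alpha(L)$, with the path as in Theorem 1. Suppose that $U$ is $L_0$-strongly convex and $\nu^2>L$, and put $\kappa=\min(L_0,\nu^2-L)/\nu$. If $X_0\sim\pi$, then for all $n\ge0$ and $h\le1$,*

$$\|X_{t_n}-\widehat X_{t_n}\|_2\le Ce^{-\kappa t_n}\|X_0-\widehat X_0\|_2+Cd^{\alpha/2}h^{1+\alpha},$$

*where $C$ does not depend on $d$, $n$ or $h$.*

**Proof.** Under $\pi$, the velocity is $N(0,\beta^{-1}I_d)$, and integration by parts gives

$$\beta\,\mathbb E|\nabla U|^2\le Ld,\qquad \beta\,\mathbb E|\nabla U|^4\le(d+2)L\,\mathbb E|\nabla U|^2.$$

So (7) holds at all times with $K=C\sqrt d$.

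We use the contraction argument of [15]. Let $(q,p)$ be the difference of two solutions of (2), and put $y=p+\nu q$. The difference of their forces is $-Hq$ for a symmetric matrix $H$ with $L_0I\preceq H\preceq LI$. One obtains $H$ by averaging the Hessian along a segment, mollifying and passing to a limit if needed. Then

$$\frac12\frac d{dt}\big(|y|^2+|p|^2\big)=-\nu|p|^2+\frac{p\cdot Hp-y\cdot Hy}{\nu}\le-\kappa\big(|y|^2+|p|^2\big).$$

Thus the flow of (2) contracts at rate $\kappa$ in a norm that is equivalent to the Euclidean one uniformly in $d$.

Let $E_n$ be the $L^2$ error in this norm, and let $b=\lceil1/h\rceil$, so that $1\le bh\le2$. Compare both processes with the solution of (2) restarted from $X_{t_{ib}}$. Theorem 7 gives

$$E_n\le e^{-\kappa(t_n-t_{ib})}E_{ib}+Cd^{\alpha/2}h^{1+\alpha},\qquad ib\le n\le(i+1)b.$$

Iterating and summing a geometric series proves the claim. $\square$

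Taking $h^{1+\alpha}$ of order $\varepsilon d^{-\alpha/2}$ gives the step counts in the introduction.

## 4. ODE approximation of the diffusion for $\frac12<\alpha<1$

Constants may now depend on $d$. The gain of half a derivative below is a probabilistic form of velocity averaging [16]; compare [7]. The stability argument uses averaged vector fields as in [17]. We obtain high moments from the classical John–Nirenberg argument, which plays a similar role in [8].

**Lemma 9 (John–Nirenberg inequality).** *Let $(\Sigma_n)_{n\le N}$ be adapted with $\Sigma_0=0$. Suppose that $|\Sigma_{n+1}-\Sigma_n|\le b$ and $\mathbb E_n|\Sigma_N-\Sigma_n|^2\le b^2$ for all $n$. Then $\|\max_n|\Sigma_n|\|_p\le Cpb$ for all $p\ge2$.*

**Proof.** The martingale $\mathbb E_j\Sigma_N$ stays within $b$ of $\Sigma_j$. Doob's inequality therefore gives $\mathbb E_n\max_{j\ge n}|\Sigma_j-\Sigma_n|^2\le9b^2$. After any stopping time, $\Sigma$ moves by more than $6b$ with conditional probability at most $\frac14$, and it overshoots by at most $b$. Iterating gives $\mathbb P(\max_n|\Sigma_n|>7ib)\le4^{-i}$ for integers $i\ge0$. $\square$

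**Lemma 10 (Two positions of a free particle).** *Let $0<s/2\le r\le s\le t\le T$ and $V_t=\sigma\int_0^rk(t-u)\,dW_u$. Given $V_s$, the vector $V_t$ is Gaussian with covariance $wI_d$, where $w\ge cs(t-s)^2$.*

**Proof.** It suffices to take $d=1$. Since $k(t-u)=k(t-s)+e^{-\nu(t-s)}k(s-u)$,

$$V_t=\sigma k(t-s)W_r+e^{-\nu(t-s)}V_s.$$

If $\zeta$ is uniform on $[0,r]$, then

$$\operatorname{Var}(W_r\mid V_s)=\min_{x\in\mathbb R}\int_0^r\big(1-xk(s-u)\big)^2du=r\,\frac{\operatorname{Var}k(s-\zeta)}{\mathbb E\,k(s-\zeta)^2}\ge\frac{cr^3}{s^2}\ge cs.\qquad\square$$

Say that a bounded function $g$ has *frequency $\lambda\ge1$* if its Fourier transform is supported in $\{\lambda/2\le|\xi|\le2\lambda\}$. Such functions satisfy [18, Lemmas 2.1 and 2.4]

$$\|\nabla g\|_\infty\le C\lambda\|g\|_\infty,\qquad\|S_wg\|_\infty\le Ce^{-cw\lambda^2}\|g\|_\infty. \tag{11}$$

Let $Q^0$ be the position in (1) with zero force and a deterministic initial value, and put $Y=Q^0-Z$. The constants in the next two lemmas do not depend on that initial value. By the Markov property, their estimates also hold conditionally on $\mathcal F_{t_n}$ for integrals starting at $t_n$.

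**Lemma 11 (Velocity averaging).** *Let $g$ have frequency $\lambda$ with $\|g\|_\infty\le1$, and let $p\ge2$. Then*

$$\Big\|\sup_{t\le T}\Big|\int_0^tg(Q^0_s)\,ds\Big|\Big\|_p\le Cp\lambda^{-1/2}, \tag{12}$$

$$\Big\|\sup_{t\le T}\Big|\int_0^tg(Y_s)\,ds\Big|\Big\|_p\le Cp\lambda^{-1/2}\qquad\text{if }\lambda\le h^{-2}, \tag{13}$$

$$\Big\|\int_0^T\big[g(Q^0_s)-g(Y_s)\big]\,ds\Big\|_2\le C\lambda^{1/2}h^{3/2}. \tag{14}$$

**Proof.** We may take $g$ scalar. Each integrand has the form $g_t(Q^0_t)$, where $g_t$ is $g$, or $g(\cdot-Z_t)$, or their difference. In each case $g_t$ has frequency $\lambda$. Put $M^2=\sup_t\mathbb E\|g_t\|_\infty^2$.

Let $h\le s\le t<T$ and let $r$ be the last grid point not exceeding $s$, so that $r\ge s/2$. Condition on the increments of $W$ after $r$. This fixes $g_s$ and $g_t$, and makes $(Q^0_s,Q^0_t)$ a translate of $(V_s,V_t)$. Conditioning further on $V_s$, Lemma 10 and (11) give

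$$\big|\mathbb E\,g_s(Q^0_s)g_t(Q^0_t)\big|\le CM^2e^{-c\lambda^2s(t-s)^2}.$$

The integral of the exponential over $t$ is at most $C\lambda^{-1}s^{-1/2}$, which is integrable in $s$. Bounding the first step trivially, we obtain

$$\Big\|\int_0^Tg_t(Q^0_t)\,dt\Big\|_2\le CM(\lambda^{-1/2}+h).$$

For (14), we have $M\le C\min(1,\lambda h^{3/2})$. Thus $M\lambda^{-1/2}\le C\lambda^{1/2}h^{3/2}$ and $Mh\le C\lambda^{1/2}h^{7/4}$.

For (13), we have $M\le1$ and $h\le\lambda^{-1/2}$, and the integral changes by at most $h$ within a step. The conditional form of the last display lets us apply Lemma 9 with $b=C\lambda^{-1/2}$.

The statement (12) does not involve the grid, so the same argument applies after choosing $h\le\lambda^{-1/2}$. $\square$

Now let $f\in\mathcal C^\alpha(L)$ with $\frac12<\alpha<1$. Its Littlewood–Paley decomposition [18, Chapter 2] is $f=f_0+\sum_{\lambda=1,2,4,\dots}f_\lambda$. Here $f_0$ is smooth with bounded derivatives, $f_\lambda$ has frequency $\lambda$, and $\|f_\lambda\|_\infty\le C\lambda^{-\alpha}$. Put

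$$f^\flat=f_0+\sum_{\lambda\le h^{-2}}f_\lambda,\qquad f^\sharp=f-f^\flat.$$

The function $f^\flat$ is the convolution of $f$ with a kernel of bounded $L^1$ norm. Thus

$$f^\flat,f^\sharp\in\mathcal C^\alpha(C),\qquad\|f^\sharp\|_\infty\le Ch^{2\alpha},\qquad\|\nabla f^\flat\|_\infty\le Ch^{2\alpha-2}. \tag{15}$$

**Lemma 12 (Consistency and stability for the free particle).** *For $p\ge2$,*

$$\Big\|\sup_{t\le T}\Big|\int_0^t\big[f(Q^0_s)-f^\flat(Y_s)\big]\,ds\Big|\Big\|_p\le C_ph^{1+\alpha}. \tag{16}$$

*Moreover, for all $b,R>0$,*

$$\mathbb E\,e^{b\Lambda}\le C_{b,R},\qquad\text{where}\quad\Lambda=\sup_{t\le T,\ |x|\le R}\Big|\int_0^t\nabla f^\flat(Y_s+x)\,ds\Big|. \tag{17}$$

**Proof.** By (12), the contribution of $f^\sharp(Q^0)$ to (16) is at most $C_p\sum_{\lambda>h^{-2}}\lambda^{-\alpha-1/2}\le C_ph^{1+2\alpha}$.

It remains to treat $\Gamma_s=f^\flat(Q^0_s)-f^\flat(Y_s)$. For $f_0$ and the frequencies $\lambda\le1/h$, apply Proposition 6 with zero force, smoothness exponent one and $a=1$. For the other frequencies, apply (14). This gives

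$$\Big\|\int_0^T\Gamma_s\,ds\Big\|_2\le Ch^2\Big(1+\sum_{\lambda\le1/h}\lambda^{1-\alpha}\Big)+Ch^{3/2}\sum_{\lambda>1/h}\lambda^{1/2-\alpha}\le Ch^{1+\alpha},$$

uniformly in the initial value.

The integrand is bounded and $\mathbb P(|Z_s|>h)\le Ce^{-c/h}$. So $\int_0^T|\Gamma_s|\mathbf 1_{|Z_s|>h}\,ds$ has $L^p$ norm at most $C_ph^2$, again uniformly in the initial value. The truncated integrand $\Gamma_s\mathbf 1_{|Z_s|\le h}$ therefore obeys the same conditional $L^2$ estimates as $\Gamma_s$, and it is bounded by $Ch^\alpha$. Lemma 9 with $b=Ch^{1+\alpha}$ proves (16).

For (17), define $\Lambda_\lambda$ like $\Lambda$ with $f_\lambda$ in place of $f^\flat$, where $\lambda\le h^{-2}$. The function $\nabla f_\lambda$ has frequency $\lambda$, size at most $C\lambda^{1-\alpha}$ and Lipschitz constant at most $C\lambda^{2-\alpha}$. Restricting $x$ to a $\lambda^{-2}$-net with at most $C_R\lambda^{2d}$ points changes $\Lambda_\lambda$ by at most $C\lambda^{-\alpha}$. Apply (13) at each point of the net with exponent $p+\log\lambda$, and sum the resulting moments. This gives

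$$\|\Lambda_\lambda\|_p\le C_R(p+\log\lambda)\lambda^{1/2-\alpha}.$$

Since $\alpha>\frac12$, for every $\epsilon>0$ there is a $\lambda_0$, independent of $h$, such that

$$\Big\|\sum_{\lambda_0<\lambda\le h^{-2}}\Lambda_\lambda\Big\|_p\le\epsilon p\qquad\text{for all }p\ge2.$$

The remaining part of $\Lambda$ is bounded by a deterministic constant. Choose $\epsilon<1/(eb)$ and expand the exponential. $\square$

The highest frequencies must also be controlled along $\widehat Q$. Here we use the noise from a single step.

**Lemma 13 (High frequencies along the ODE).** *For $\widehat X$ as in Theorem 1 and $p\ge2$,*

$$\Big\|\sup_{t\le T}\Big|\int_0^tf^\sharp(\widehat Q_s)\,ds\Big|\Big\|_p\le C_ph^{1+\alpha}.$$

**Proof.** We may assume that $h$ is small. We first show that

$$|\mathbb E_nf^\sharp(\widehat Q_t)|\le Ch^{1+\alpha},\qquad t\in[t_{n+1},t_{n+2}]. \tag{18}$$

For $s\in[t_n,t]$, define

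$$V_s=\widehat Q_{t_n}+k(s-t_n)\widehat P_{t_n}+\sigma\int_{t_n}^sk(s-u)\,d\widehat W_u,\qquad \Psi=V_t+\int_{t_n}^tk(t-s)f^\flat(V_s)\,ds.$$

As $f$ is bounded, $|\widehat Q_s-V_s|\le Ch^2$. Then (15) gives $|\widehat Q_t-\Psi|\le Ch^{2+2\alpha}$, and hence

$$|f^\sharp(\widehat Q_t)-f^\sharp(\Psi)|\le Ch^{2\alpha(1+\alpha)}\le Ch^{1+\alpha}.$$

Let $\xi=h^{-1/2}(W_{t_{n+1}}-W_{t_n})$. Condition on $\mathcal F_{t_n}$ and on all the other Legendre integrals in these two steps, so that $\xi$ is still standard Gaussian. Because $\phi_0=1$, the coefficient of $\xi$ in $V_s$ is

$$c_s=\sigma h^{-1/2}\int_{t_n}^{s\wedge t_{n+1}}k(s-u)\,du.$$

It satisfies $0\le c_s\le c_t$ and $c_t\ge ch^{3/2}$. We can therefore write $\Psi=\Psi_0+c_t\Theta(\xi)$ with $\Psi_0$ fixed and $\Theta(0)=0$. By (15),

$$\|\nabla\Theta-I\|_\infty\le\epsilon:=Ch^{2\alpha}\le\tfrac12.$$

So $\Theta$ is a diffeomorphism with $|\Theta(z)-z|\le\epsilon|z|$. If $\gamma$ is the standard Gaussian density, then

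$$|\gamma(\Theta(z))\det\nabla\Theta(z)-\gamma(z)|\le C\epsilon(1+|z|^2)e^{-|z|^2/8}.$$

By a change of variables, the laws of $\Theta(\xi)$ and $\xi$ are within $C\epsilon$ in total variation. The conditional mean of $f^\sharp(\Psi)$ is thus bounded by

$$\|S_{c_t^2}f^\sharp\|_\infty+C\epsilon\|f^\sharp\|_\infty\le C\sum_{\lambda>h^{-2}}\lambda^{-\alpha}e^{-c\lambda^2h^3}+Ch^{4\alpha}\le Ch^{1+\alpha}.$$

This proves (18).

Now let $\eta_n=\int_{t_n}^{t_{n+1}}f^\sharp(\widehat Q_s)\,ds$. This integral, and the integral over any part of a step, is bounded by $Ch^{1+2\alpha}$. For $n\ge1$, write

$$\eta_n=(\eta_n-\mathbb E_n\eta_n)+(\mathbb E_n\eta_n-\mathbb E_{n-1}\eta_n)+\mathbb E_{n-1}\eta_n.$$

By Burkholder's inequality, the two martingale parts contribute at most $C_p\sqrt N\,h^{1+2\alpha}\le C_ph^{1+\alpha}$. By (18), the last part contributes at most $Ch^{1+\alpha}$. $\square$

**Proof of Theorem 1 for $\frac12<\alpha<1$.** Put $F_t=\int_0^tf(Q_s)\,ds$ and $B=W+\sigma^{-1}F$. Since $f$ is bounded, Girsanov's theorem gives an equivalent measure $\mathbb P^0$ under which $B$ is a Brownian motion. The density $d\mathbb P/d\mathbb P^0$ is bounded in $L^2(\mathbb P^0)$, so

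$$\|\cdot\|_{L^p(\mathbb P)}\le C\|\cdot\|_{L^{2p}(\mathbb P^0)},\qquad p\ge1. \tag{19}$$

Under $\mathbb P^0$, the process $Q$ is the free particle driven by $B$. In this proof, define $Z$ by (6) with $B$ in place of $W$, and put $Y=Q-Z$. By (19), the estimates (16) and (17) hold under $\mathbb P$ with $Q$ in place of $Q^0$.

*Step 1: removing the linear response.* Let $\bar Z_t=\sigma\int_0^tk(t-u)\,d(B-\widehat B)_u$, so that $\bar Z'+\nu\bar Z=\sigma(B-\widehat B)$. On the grid,

$$-\nu\bar Z_{t_n}=\bar Z'_{t_n}=\sigma e^{-\nu t_n}\int_0^{t_n}e^{\nu u}\,d(B-\widehat B)_u.$$

Under $\mathbb P^0$, the last integral is a sum of independent centred Gaussian vectors, each of size $O(h^{7/2})$ by Lemma 4. Within a step, $\bar Z_t-Z_t=\bar Z_{t_n}+k(t-t_n)\bar Z'_{t_n}$. Doob's inequality and (19) give

$$\Big\|\max_n\big(|\bar Z_{t_n}|+|\bar Z'_{t_n}|\big)+\sup_{t<T}|\bar Z_t-Z_t|\Big\|_4\le Ch^3. \tag{20}$$

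It therefore suffices to estimate the $C^1$ process $D=\widehat Q-Q+\bar Z$ and its derivative.

*Step 2: the equation for $D$.* Since $\sigma\widehat B=\sigma\widehat W+\widehat F$, equations (1) and (2) give

$$D'_t+\nu D_t=\int_0^tf(\widehat Q_s)\,ds-\widehat F_t,\qquad D_0=0.$$

By (4),

$$|F_t-\widehat F_t|\le Ch\min\Big(1,\ h^\alpha\sup_{s\le T}|P_s|^\alpha\Big). \tag{21}$$

In particular, $|D_t|\le R$ for a deterministic $R$ that does not depend on $h$. Rewrite the equation as

$$D'_t+\nu D_t=\int_0^t\big[f^\flat(Y_s+D_s)-f^\flat(Y_s)\big]\,ds+\mathcal R_t, \tag{22}$$

where

$$\begin{aligned}\mathcal R_t={}&(F_t-\widehat F_t)+\int_0^tf^\sharp(\widehat Q_s)\,ds+\int_0^t\big[f^\flat(Y_s)-f(Q_s)\big]\,ds\\&+\int_0^t\big[f^\flat(\widehat Q_s)-f^\flat(Y_s+D_s)\big]\,ds.\end{aligned}$$

The first three terms are controlled by (21), Lemma 13 and (16). In the fourth, $\widehat Q-(Y+D)=Z-\bar Z$, so (15) and (20) bound it in $L^4$ by $Ch^{3\alpha}\le Ch^{1+\alpha}$. Thus $\mathcal R^*=\sup_t|\mathcal R_t|$ satisfies $\|\mathcal R^*\|_4\le Ch^{1+\alpha}$.

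*Step 3: stability.* Put $A_t(x)=\int_0^tf^\flat(Y_s+x)\,ds$. By the chain rule, the integral in (22) equals

$$A_t(D_t)-A_t(0)-\int_0^t\nabla A_s(D_s)D'_s\,ds.$$

Its norm is at most $2\Lambda\int_0^t|D'_s|\,ds$, with $\Lambda$ as in (17). Hence

$$|D'_t|\le\mathcal R^*+(\nu+2\Lambda)\int_0^t|D'_s|\,ds.$$

Gronwall's lemma gives $\sup_t(|D_t|+|D'_t|)\le C\mathcal R^*e^{2T\Lambda}$. By Hölder's inequality and (17), this has $L^2$ norm at most $Ch^{1+\alpha}$. Together with (20), this proves the theorem. $\square$

## 5. Sharpness example: a particle in an oscillating potential

An approximation with $N$ steps uses at most $4dN$ scalar Wiener integrals. The next result shows that no other fixed choice of integrals, and no other way of processing them, improves the worst-case exponent in Theorem 1. This remains true when the method is designed with full knowledge of the potential.

**Theorem 14 (Lower bound for linear Brownian information).** *Let $\alpha>\frac12$ and $X_0=0$. There are constants $A,c,N_0>0$ with the following property. For $N\ge N_0$, put $\lambda=AN$ and*

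$$U(q)=\lambda^{-1-\alpha}\cos(\lambda q_1).$$

*Then $f=-\nabla U$ belongs to $\mathcal C^\alpha(2)$. For all deterministic $\varphi_1,\dots,\varphi_N\in L^2([0,T];\mathbb R^d)$ and every measurable $\Upsilon:\mathbb R^N\to\mathbb R^d$,*

$$\Big\|Q_T-\Upsilon\Big(\int_0^T\varphi_1\cdot dW,\dots,\int_0^T\varphi_N\cdot dW\Big)\Big\|_2\ge cN^{-1-\alpha}.$$

**Proof.** For $\lambda\ge1$, membership of $\mathcal C^\alpha(2)$ follows from $\min(2,x)\le2x^\theta$.

The first coordinate of (1) is autonomous. From now on, $Q$, $Q^0$ and $W$ denote first coordinates, and $f(q)=\lambda^{-\alpha}\sin\lambda q$. The free particle $Q^0$ starts from zero and is driven by the same $W$. We reveal the other Brownian coordinates to the method.

*Step 1: comparison with the free particle.* Let $a_t=\int_0^tf'(Q_s)\,ds$ and $a^*=\sup_t|a_t|$. Since $|f|\le1$, (19) holds uniformly in $\lambda$. By (12),

$$\|a^*\|_p\le Cp\lambda^{1/2-\alpha},\qquad \Big\|\sup_t\Big|\int_0^tf(Q_s)\,ds\Big|\Big\|_2\le C\lambda^{-1/2-\alpha}.$$

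As $(Q-Q^0)'+\nu(Q-Q^0)=\int_0^\cdot f(Q_s)\,ds$, it follows that

$$\lambda\|Q_t-Q^0_t\|_2\le C\lambda^{1/2-\alpha}. \tag{23}$$

For $t\le T$, let $y$ solve $y''+\nu y'=f'(Q)y$ on $[t,T]$ with $y(t)=0$ and $y'(t)=1$. Put $J_t=y(T)$. Then

$$y'(r)+\nu y(r)=1+\int_t^r(a_r-a_u)y'(u)\,du.$$

Gronwall's lemma gives $|y'|\le Ce^{2Ta^*}$. Since $k'+\nu k=1$, we deduce $|J_t-k(T-t)|\le Ca^*e^{2Ta^*}$. For large $\lambda$, the moment bounds on $a^*$ therefore imply

$$\|J_t-k(T-t)\|_2\le C\lambda^{1/2-\alpha}. \tag{24}$$

*Step 2: nearly orthogonal sensitivities.* For $0\le j<2N$, set

$$s_j=\frac T3+\frac{jT}{6N},\qquad\gamma_j=k(T-s_j)\cos(\lambda Q^0_{s_j}).$$

For $T/3\le s\le t$, Lemma 10 with $r=s$ gives $\operatorname{Var}(Q^0_t\pm Q^0_s)\ge c(t-s)^2$. Moreover,

$$\mathbb E\big[\cos(\lambda Q^0_s)\cos(\lambda Q^0_t)\big]=\frac12\sum_\pm\exp\Big(-\frac{\lambda^2}2\operatorname{Var}(Q^0_t\pm Q^0_s)\Big).$$

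So the Gram matrix of the variables $\cos(\lambda Q^0_{s_j})$ has diagonal entries at least $\frac12$ and off-diagonal entries between $0$ and $e^{-cA^2(i-j)^2}$. Fix $A\ge\max(1,6/T)$ so large that the off-diagonal entries of each row sum to at most $\frac14$. Then

$$\mathbb E[\gamma\gamma^{\mathsf T}]\succeq c_0I,\qquad c_0=\tfrac14k(T/3)^2. \tag{25}$$

*Step 3: local perturbations of the noise.* Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\psi=1$. For $\epsilon\in(0,1)$, put $\delta=\epsilon/\lambda$ and

$$\psi_j(t)=\psi\Big(\frac{t-s_j}\delta\Big),\qquad u_j=\frac{\psi_j''+\nu\psi_j'}b,\qquad b=\|\psi_j''+\nu\psi_j'\|_{L^2}\le C\delta^{-3/2}.$$

The $u_j$ have disjoint supports, so they are orthonormal. Adding $z\int_0^\cdot u_j$ to $W$ adds $z\sigma\psi_j/b$ to $Q^0$. Since $\psi_j(s_i)=0$ for all $i,j$, each $Q^0_{s_i}$ is uncorrelated with each $\int u_j\,dW$.

Let $\partial_jQ$ be the derivative of $Q$ under this shift. It solves $y''+\nu y'=f'(Q)y+\sigma u_j$ with zero initial data. Subtracting $\sigma\psi_j/b$ and using Duhamel's formula gives

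$$\partial_jQ_T=\frac\sigma b\int_0^TJ_tf'(Q_t)\psi_j(t)\,dt=\frac{\sigma\delta\lambda^{1-\alpha}}b(\gamma_j+\rho_j), \tag{26}$$

where the second equality defines $\rho_j$. On the support of $\psi_j$ we have $\lambda\|Q^0_t-Q^0_{s_j}\|_2\le C\epsilon$. With (23) and (24), this yields

$$\|\rho_j\|_2\le C(\epsilon+\lambda^{1/2-\alpha}), \tag{27}$$

where $C$ does not depend on $j$, $\epsilon$ or $N$.

*Step 4: unobserved directions.* Let $\mathcal V$ be the space of $z\in\mathbb R^{2N}$ for which $u_z=\sum_jz_ju_j$ is orthogonal to the first coordinate of every $\varphi_i$. Then $\dim\mathcal V\ge N$. Write $\Pi$ for the orthogonal projection onto $\mathcal V$.

Let $\mathcal G$ be generated by the other Brownian coordinates and by all $\int\varphi\,dW$ with $\varphi\perp\{u_z:z\in\mathcal V\}$. The output of the method is $\mathcal G$-measurable, and by Step 3 so is $\gamma$. We denote the output by $\Upsilon$ and may assume that it is square integrable.

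As $z$ runs over an orthonormal basis of $\mathcal V$, the variables $\Xi_z=\int u_z\,dW$ are independent standard Gaussians, independent of $\mathcal G$. Conditionally on $\mathcal G$, Bessel's inequality and Gaussian integration by parts give

$$\mathbb E\big[|Q_T-\Upsilon|^2\,\big|\,\mathcal G\big]\ge\sum_z\big|\mathbb E[Q_T\Xi_z\mid\mathcal G]\big|^2=\big|\Pi\,\mathbb E[(\partial_jQ_T)_j\mid\mathcal G]\big|^2.$$

By (25), $\mathbb E|\Pi\gamma|^2\ge c_0N$. Combining this with (26) and (27), we obtain

$$\|Q_T-\Upsilon\|_2\ge c\,\delta^{5/2}\lambda^{1-\alpha}\Big(\sqrt{c_0N}-C\sqrt{2N}\,(\epsilon+\lambda^{1/2-\alpha})\Big).$$

Fix $\epsilon$ small and then take $N$ large. The right side is at least $c\lambda^{-3/2-\alpha}\sqrt N$, which is a constant multiple of $N^{-1-\alpha}$. $\square$

## 6. Future work

- For $\alpha\le\frac12$, what accuracy can the ODE approximation achieve? The frequency sums in Lemma 12 stop converging at this exponent.
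- How much can be gained by choosing the Brownian integrals adaptively? Theorem 14 does not cover such methods.
- Is the factor $d^{\alpha/2}$ in Theorem 8 necessary for $\alpha>1$?
- Does the order $1+\alpha$ persist in $L^2$ for superquadratic potentials, such as the double well in [1]?
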